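# Error bounds for strongly monotone vector inverse mixed quasi-variational inequalities: the optimal dimension-free Hölder exponent of the comparison solution is 1/3

Claude

*Autonomous unpublished manuscript*

## Abstract

The error bounds of Wang et al. for a vector inverse mixed quasi-variational inequality (VIMQVI) compare every point with one fixed solution, which is assumed to solve all component problems. We determine how regularly the comparison solution can depend on the point when this assumption is removed. We assume Lipschitz continuity, strong monotonicity, and a Lipschitz condition with a small constant on the generalized f-projections of all weighted problems. The regularized gap bound then holds, up to a factor arbitrarily close to one, with a comparison solution that is 1/3-Hölder on bounded sets of feasible points. No larger exponent is valid in all dimensions, whatever gap function is used. This remains true for two criteria of the form $x-a_i$ and an arbitrarily small positive projection constant. For a fixed constraint set the optimal exponent is 1/2. For two criteria in $\mathbb R^n$ and moving constraint sets, the supremum of the valid exponents is $\frac13+\frac2{9n}+O(n^{-2})$.

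**MSC:** 49J40; 49J53; 90C29

**Keywords:** Vector inverse mixed quasi-variational inequality; Regularized gap function; Error bound; Hölder retraction; Snowflake curve

## 1 Introduction

Vector variational inequalities (VVI), introduced by Giannessi [1], describe equilibria with several criteria. In a quasi-variational inequality (QVI) the constraint set depends on the unknown. A strongly monotone Lipschitz QVI is uniquely solvable if the projection onto this set varies slowly enough [2]. For translated sets, such a smallness assumption even reduces the QVI to an ordinary variational inequality [3].

Gap functions turn these problems into minimization problems, and error bounds convert a small gap into a small distance from the solution set. Fukushima [4] introduced the regularized gap function. Solodov [5] obtained error bounds for mixed problems, and Aussel et al. [6] did so for inverse QVI. Sun and Chai [7] and Charitha et al. [8] treated vector problems. Wang et al. [9] combined these models in the VIMQVI and proved error bounds for residual, regularized and D-gap functions. They assume that the component problems have a common solution $\bar x$, and their proofs estimate $\|x-\bar x\|$.

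Without a common solution, the solution with which $x$ is compared must depend on $x$, so the geometry of the solution set matters. Lee et al. [10] proved connectedness results for strongly monotone VVI. Hamada et al. [11] showed that Pareto sets of smooth, unconstrained, strongly convex problems are diffeomorphic to simplices under a rank condition. Related regularity questions were studied by Han and Pang [12] for solution selections of parametric variational inequalities, and by Svaiter [13], who found the sharp Hölder exponent 1/2 for the multiobjective steepest descent direction. These works do not address how stable the comparison solution in an error bound can be.

We answer this question under assumptions (H1) and (H2) of Section 2. They are the monotonicity, Lipschitz and projection assumptions of [9], with common constants, and with the projection condition imposed at all points and for all weights. In Section 3 we obtain the regularized gap bound with a comparison solution that is Hölder on bounded sets. The exponent is 1/3 in general and 1/2 for a fixed constraint set. For two criteria in $\mathbb R^n$, $n\ge4$, every exponent below $n/(3n-2)$ is available.

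Section 4 contains the main result. For $n\ge9$, every exponent above $(n-7)/(3n-23)$ fails for some problem with two criteria, for every gap function, and with a projection constant as small as desired. We also show that 1/2 is optimal for fixed sets. Thus an arbitrarily slow motion of the constraint set lowers the optimal dimension-free exponent from 1/2 to 1/3. The examples have solution arcs containing truncated copies of Assouad's snowflake curves [14].

## 2 Preliminaries

Let $K:\mathbb R^n\to2^{\mathbb R^n}$ have nonempty closed convex values. Let $h,F_1,\dots,F_m:\mathbb R^n\to\mathbb R^n$ be mappings, and let $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$ be convex. Write $\Delta$ for the unit simplex of $\mathbb R^m$, $e_i$ for its vertices, and $P_D$ for the metric projection onto $D$. For $\lambda\in\mathbb R^m$ put $F_\lambda=\sum\lambda_iF_i$, $f_\lambda=\sum\lambda_if_i$ and
$$\ell_x(\lambda,y)=\langle F_\lambda(x),y-h(x)\rangle+f_\lambda(y)-f_\lambda(h(x)).$$
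This expression is linear in $\lambda$.

The feasible set is $X=\{x:h(x)\in K(x)\}$. The VIMQVI asks for $x\in X$ such that
$$\big(\ell_x(e_1,y),\dots,\ell_x(e_m,y)\big)\notin-\operatorname{int}\mathbb R^m_+,\qquad\forall y\in K(x).$$
Its solution set is denoted by $S$. Feasibility is printed as $x\in K(x)$ in [9], but the proofs there use $h(x)\in K(x)$. The two conditions agree in all our examples.

**Definition 2.1** ([15]) Fix $\rho>0$. For $\lambda\in\Delta$, the generalized $f_\lambda$-projection onto $K(x)$ is
$$\Pi^\lambda_xz=\operatorname*{argmin}_{y\in K(x)}\Big\{\tfrac12\|y-z\|^2+\rho f_\lambda(y)\Big\}.$$

We work under the following assumptions.

**(H1)** Each $F_i$ is $L$-Lipschitz, $h$ is $l$-Lipschitz, and for some $\mu>0$,
$$\langle F_i(x)-F_i(x'),h(x)-h(x')\rangle\ge\mu\|x-x'\|^2,\qquad\forall i,x,x'.$$

**(H2)** There is $k\ge0$ with $k(l+\rho L)<\rho\mu$ such that
$$\|\Pi^\lambda_xz-\Pi^\lambda_{x'}z\|\le k\|x-x'\|,\qquad\forall x,x',z\in\mathbb R^n,\ \lambda\in\Delta.$$

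If $K$ is constant, (H2) holds with $k=0$. The error bound constant of [9] is
$$c_0=\frac{l+\rho L}{\rho\mu-k(l+\rho L)}.$$

Put $y_\lambda(x)=\Pi_x^\lambda(h(x)-\rho F_\lambda(x))$ and $R_\lambda(x)=h(x)-y_\lambda(x)$. The point $y_\lambda(x)\in K(x)$ is characterized by
$$\langle y_\lambda(x)-h(x),y-y_\lambda(x)\rangle+\rho\ell_x(\lambda,y)-\rho\ell_x(\lambda,y_\lambda(x))\ge0,\quad\forall y\in K(x).\tag{1}$$
Using weighted scalarization, as in [8], define the regularized gap function by
$$\phi(x,\lambda)=\max_{y\in K(x)}\Big\{-\ell_x(\lambda,y)-\frac1{2\rho}\|y-h(x)\|^2\Big\},\qquad\phi(x)=\min_{\lambda\in\Delta}\phi(x,\lambda).$$
The maximum is attained at $y_\lambda(x)$, and $\phi(x,\cdot)$ is convex.

**Remark 2.1** In [9] the minimum is taken over the vertices of $\Delta$ only. That function need not vanish on $S$. For example, if $K\equiv\mathbb R$, $h(x)=x$, $f_i=0$ and $F_{1,2}(x)=x\pm1$, it vanishes only at $\pm1$, whereas $S=[-1,1]$. It dominates $\phi$, so our error bounds hold for it too.

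Below, $c$ and $C$ denote positive constants that may change from line to line.

**Lemma 2.1** *Assume (H1) and (H2).*

(i) *The maps $R_\lambda$ are uniformly Lipschitz and $\|x-x'\|\le c_0\|R_\lambda(x)-R_\lambda(x')\|$. Each $R_\lambda$ has a unique zero $x_\lambda$.*

(ii) *For all $x$ and all $\lambda,\lambda'\in\Delta$,*
$$\|R_\lambda(x)-R_{\lambda'}(x)\|^2\le\rho\big[\ell_x(\lambda'-\lambda,y_\lambda(x))-\ell_x(\lambda'-\lambda,y_{\lambda'}(x))\big].\tag{2}$$
*The map $\lambda\mapsto x_\lambda$ is Lipschitz. The maps $y_\lambda(x)$ and $\phi(x,\lambda)$ are Lipschitz on bounded subsets of $\mathbb R^n\times\Delta$.*

(iii) *We have $S=\{x_\lambda:\lambda\in\Delta\}$, $\phi(x_\lambda,\lambda)=0$, and*
$$\|x-x_\lambda\|^2\le2\rho c_0^2\,\phi(x,\lambda),\qquad\forall x\in X.\tag{3}$$

*Proof* (i) The Lipschitz property follows from (H1), (H2) and nonexpansiveness of $\Pi_x^\lambda$. For the reverse estimate we adapt the computation in [9, Theorem 3.2]. Put $a=h(x)-h(x')$, $b=F_\lambda(x)-F_\lambda(x')$, $z'=h(x')-\rho F_\lambda(x')$ and
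$$e=R_\lambda(x)-R_\lambda(x')+\Pi_x^\lambda z'-\Pi_{x'}^\lambda z'.$$
Then $y_\lambda(x)-\Pi_x^\lambda z'=a-e$. Firm nonexpansiveness of $\Pi^\lambda_x$ gives $\langle a-e,e-\rho b\rangle\ge0$. Hence
$$\rho\mu\|x-x'\|^2\le\langle e,a+\rho b\rangle\le(l+\rho L)\|x-x'\|\big(\|R_\lambda(x)-R_\lambda(x')\|+k\|x-x'\|\big),$$
which is the estimate. Thus $R_\lambda$ is injective and has closed range. The range is open by invariance of domain, so it is $\mathbb R^n$.

(ii) To get (2), add (1) for $\lambda$ at $y_{\lambda'}(x)$ to (1) for $\lambda'$ at $y_\lambda(x)$. The $f_i$ have affine minorants, so $y_\lambda(0)$ is bounded in $\lambda$. By (i), $x_\lambda$ is bounded, and so is $y_\lambda(x)$ for bounded $x$. Since the $f_i$ are Lipschitz on bounded sets, (2) gives $\|R_\lambda(x)-R_{\lambda'}(x)\|\le C\|\lambda-\lambda'\|$ for bounded $x$. The remaining claims follow from $\|x_\lambda-x_{\lambda'}\|\le c_0\|R_{\lambda'}(x_\lambda)\|$ and
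$$\phi(x,\lambda)=-\ell_x(\lambda,y_\lambda(x))-\|R_\lambda(x)\|^2/(2\rho).$$

(iii) By convex separation, a point $x\in X$ lies in $S$ if and only if $\ell_x(\lambda,\cdot)\ge0$ on $K(x)$ for some $\lambda\in\Delta$. By (1), this means $R_\lambda(x)=0$. Taking $y=h(x)$ in (1) gives $\phi(x,\lambda)\ge\|R_\lambda(x)\|^2/(2\rho)$ on $X$, and (3) follows from (i). □

In particular, $\phi$ is a gap function on $X$: it is nonnegative there and vanishes exactly on $S$.

**Definition 2.2** A *retraction* is a map $\pi:X\to S$ that fixes every point of $S$. It is *$\alpha$-Hölder* if on each bounded subset of $X$ it satisfies $\|\pi(x)-\pi(x')\|\le C\|x-x'\|^\alpha$ for some $C$.

Suppose that $\pi:X\to S$ satisfies an error bound $\|x-\pi(x)\|\le\Omega(G(x))$, where $G$ is any gap function and $\Omega(0)=0$. Then $\pi$ is a retraction. An obstruction to Hölder retractions therefore applies to all gap functions at once.

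The examples need three standard tools. For support functions $H,H'$, the Lipschitz constant $\operatorname{Lip}(H-H')$ is the Demyanov distance between the corresponding sets; see [16].

**Lemma 2.2** *If nonempty compact convex sets $D,D'$ have support functions $H,H'$, then $\|P_Dz-P_{D'}z\|\le\operatorname{Lip}(H-H')$ for all $z$.*

*Proof* By Moreau's decomposition, $a=z-P_Dz$ minimizes $\frac12\|\cdot-z\|^2+H$. The same holds for $a'=z-P_{D'}z$ and $H'$. Adding the two strong convexity inequalities gives $\|a-a'\|^2\le(H-H')(a')-(H-H')(a)$. □

**Lemma 2.3** (Whitney's extension by a partition of unity; see [17]) *A $k_0$-Lipschitz map from a nonempty closed subset of $\mathbb R^n$ into a normed space has a $C_nk_0$-Lipschitz extension to $\mathbb R^n$ with values in the convex hull of its range. The constant $C_n$ depends only on $n$.*

**Lemma 2.4** ([14, Proposition 4.4]) *If $N\ge2$ is an integer and $1/N<\beta<1$, there is $\Gamma:[0,1]\to\mathbb R^N$ with*
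$$c|s-t|^\beta\le\|\Gamma(s)-\Gamma(t)\|\le C|s-t|^\beta,\qquad\forall s,t\in[0,1].$$

## 3 Regularized gap functions and Hölder retractions

Fix $0<\varepsilon\le1$. For $x\in X$, consider the nonempty compact convex set
$$\Lambda(x)=\{\lambda\in\Delta:\phi(x,\lambda)\le(1+\varepsilon)\phi(x)\}.$$
By (3), every choice $\pi(x)=x_\lambda$ with $\lambda\in\Lambda(x)$ satisfies
$$\|x-\pi(x)\|\le c_0\sqrt{2\rho(1+\varepsilon)\phi(x)},\qquad\forall x\in X.\tag{4}$$
Apart from the factor $\sqrt{1+\varepsilon}$, the constant is that of [9, Corollary 1]. We now make the choice Hölder continuous. In this section, constants may depend on the problem, on $\varepsilon$, on the exponent and on the bounded set considered.

### 3.1 Any number of criteria

**Theorem 3.1** *Under (H1) and (H2), there is a 1/3-Hölder retraction satisfying (4). If $K$ is constant, it is 1/2-Hölder.*

*Proof* For $m=1$ the set $S$ is a point, so let $m\ge2$. If $x\in X\setminus S$, then $\phi(x)>0$ and $\Lambda(x)$ has positive $(m-1)$-dimensional volume. Let $\lambda(x)$ be its centroid and put $\pi(x)=x_{\lambda(x)}$. On $S$ put $\pi(x)=x$. Then (4) holds.

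Take $x,x'$ in a bounded subset of $X$. Put $\delta=\|x-x'\|$ and assume $g:=\phi(x)\ge\phi(x')$. Let $A>0$ be a common Lipschitz constant of the functions $\phi(\cdot,\lambda)$ on that subset. By (4),
$$\|\pi(x)-\pi(x')\|\le\delta+C\sqrt g.\tag{5}$$
If $g\le12A\delta/\varepsilon$, the right side is at most $C\sqrt\delta$, which suffices for both claims. Assume therefore that $g>12A\delta/\varepsilon$. Then $\phi(x')\ge g/2$, $\delta\le C\sqrt g$, and
$$\tau:=6A\delta/(\varepsilon g)<1/2.$$

Let $\lambda^0$ minimize $\phi(x,\cdot)$. For $\lambda\in\Lambda(x)$, convexity gives
$$\phi(x',(1-\tau)\lambda+\tau\lambda^0)\le(1+\varepsilon)\phi(x')+3A\delta-\tau\varepsilon\phi(x)\le(1+\varepsilon)\phi(x').$$
Consequently,
$$(1-\tau)\Lambda(x)+\tau\lambda^0\subset\Lambda(x)\cap\Lambda(x').\tag{6}$$
Since $\tau\varepsilon\phi(x')\ge3A\delta$, the same holds with $x$ and $x'$ exchanged.

The intersection therefore occupies at least the fraction $(1-\tau)^{m-1}$ of the volume of each set. If $\lambda^*$ is its centroid, we can write
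$$\lambda(x)=\lambda^*+\theta(\xi-\lambda^*),\qquad\lambda(x')=\lambda^*+\theta'(\xi'-\lambda^*),\tag{7}$$
with $\xi\in\Lambda(x)$, $\xi'\in\Lambda(x')$ and $0\le\theta,\theta'\le m\tau$. Lemma 2.1(ii) and (5) now yield
$$\|\pi(x)-\pi(x')\|\le C\min\{\sqrt g,\ \delta/g\}\le C\delta^{1/3}.$$

Suppose next that $K$ is constant. Write $\lambda=\lambda(x)$, $\lambda'=\lambda(x')$, $u=\pi(x)$, $u'=\pi(x')$, $y=h(u)$ and $y'=h(u')$. The points $u,u'$ lie within $C\sqrt g$ of $x$. We claim that
$$|\ell_x(\cdot,y)|+|\ell_x(\cdot,y')|\le Cg\quad\text{on }\Lambda(x)\cup\Lambda(x').\tag{8}$$

On this union $\phi(x,\cdot)\le Cg$. As $y\in K$, the definition of $\phi$ gives $\ell_x(\cdot,y)\ge-Cg$ there. Also $\ell_u(\lambda,h(x))\ge0$, so
$$\ell_x(\lambda,y)\le\langle F_\lambda(x)-F_\lambda(u),y-h(x)\rangle\le Cg.$$
By the Minkowski–Radon inequality [18], a nonnegative affine function on an $(m-1)$-dimensional convex body is at most $m$ times its value at the centroid. Hence $\ell_x(\cdot,y)\le Cg$ on $\Lambda(x)$. This upper bound extends to $\Lambda(x')$ by the exchanged form of (6), the lower bound, and $\tau<1/2$. The argument for $y'$ is the same, starting from $\ell_{u'}(\lambda',h(x))\ge0$. This proves (8).

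Finally, add $\ell_u(\lambda,y')\ge0$ and $\ell_{u'}(\lambda',y)\ge0$. By (H1), (7) and (8),
$$\begin{aligned}\mu\|u-u'\|^2&\le\ell_{u'}(\lambda'-\lambda,y)\\&\le\ell_x(\lambda'-\lambda,y)-\ell_x(\lambda'-\lambda,y')+C\|\lambda'-\lambda\|g\le C\tau g\le C\delta.\end{aligned}$$
So $\pi$ is 1/2-Hölder. □

### 3.2 Two criteria

Assume (H1) and (H2), and let $m=2$, $n\ge4$ and $p=3-2/n$. Identify $t\in[0,1]$ with $(1-t,t)\in\Delta$. For a nondegenerate closed interval $I\subset[0,1]$, put
$$D(I)=\operatorname{diam}\{x_t:t\in I\},\qquad\kappa(I)=D(I)^2/|I|.$$
By Lemma 2.1(ii), both are at most $C|I|$.

The function $V_x(t)=\ell_x(e_1-e_2,y_t(x))$ is a continuous subgradient of $\phi(x,\cdot)$, hence its derivative. It is nondecreasing in $t$, and Lipschitz in $x$ on bounded sets. By (2) and Lemma 2.1(i), for bounded $x$,
$$\|R_t(x)-R_s(x)\|^2\le\rho(t-s)(V_x(t)-V_x(s)),\qquad|V_x(t)|\le C\|x-x_t\|.\tag{9}$$

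**Lemma 3.1** *If $I$ contains $N$ nonoverlapping intervals, each with $D\ge r>0$, then $N\le C\,D(I)^2r^{-p}$.*

*Proof* We may assume $N\ge1$. In the $i$th interval choose $s_i<t_i$ with $\|x_{s_i}-x_{t_i}\|=r/2$. Fix a small $b>0$. Cover $\{x_t:t\in I\}$ by $N_1\le C(D(I)/r)^n$ balls of radius $br$ centred in $S$. Assign to $i$ the centre $\xi$ of a ball containing $x_{s_i}$. If $b$ is small enough, Lemma 2.1(i) and (9) give
$$\|R_{t_i}(\xi)-R_{s_i}(\xi)\|\ge cr,\qquad|V_\xi(s_i)|+|V_\xi(t_i)|\le Cr.$$
Since $V_\xi$ is monotone, its increments over all intervals $[s_i,t_i]$ assigned to $\xi$ sum to at most $Cr$. By (9) and the Cauchy–Schwarz inequality, $Nr\le C\sqrt{N_1r}$. Therefore
$$N\le Cr^{-1/2}(D(I)/r)^{n/2}.$$
Also $N\le C/r$, because $t\mapsto x_t$ is Lipschitz. Take the geometric mean of these two bounds with weights $4/n$ and $1-4/n$. □

**Lemma 3.2** *For each $q>p$ there is a continuous nondecreasing $\sigma:[0,1]\to\mathbb R$ such that*
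$$c\|x_t-x_s\|^q\le\sigma(t)-\sigma(s)\le C\kappa([s,t]),\qquad\forall s<t.\tag{10}$$

*Proof* Fix $0<r\le1$. Starting from $t_0=0$, choose successive times with $D([t_{i-1},t_i])=r$ for as long as possible. Call these finitely many intervals *steps*, and put $N(t)=\max\{i:t_i\le t\}$.

For $s<t$, let $d(s,t)$ be the infimum of $\sum\kappa(I_j)$ over finite covers of $[s,t]$ by nondegenerate closed intervals in $[0,1]$. For $s\ge t$ put $d(s,t)=0$. We claim that
$$N(t)-N(s)\le1+C_1r^{-p}d(s,t),\tag{11}$$
with $C_1$ independent of $r$.

Let $s<t$ and take a cover. After discarding redundant intervals, $\sum|I_j|\le2$. The interval $[s,t]$ contains at least $N(t)-N(s)-1$ steps. By Lemma 3.1, an $I_j$ with $D(I_j)\ge r$ meets at most $2+CD(I_j)^2r^{-p}\le C\kappa(I_j)r^{-p}$ steps. Let $N'$ be the number of steps in $[s,t]$ that meet no such $I_j$. Every other $I_j$ meets at most two steps. Thus
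$$N'r\le2\sum D(I_j)\le2\Big(2\sum\kappa(I_j)\Big)^{1/2}.$$
Hence $N'\le(N')^2\le8r^{-p}\sum\kappa(I_j)$, and (11) follows.

Define
$$\sigma_r(t)=\inf_s\{N(s)+C_1r^{-p}d(s,t)\}.$$
This function is nondecreasing and lies between $N(t)-1$ and $N(t)$. Its increment over any $I$ is at most $C_1r^{-p}\kappa(I)$. Since $q>p$, the function
$$\sigma=\sum_{j\ge0}2^{-jq}\sigma_{2^{-j}}$$
is finite and satisfies the upper bound in (10). In particular, it is continuous.

If $s<t$ and $x_s\ne x_t$, take the largest $r=2^{-j}\le1$ with $3r\le\|x_s-x_t\|$. Then $r\ge c\|x_s-x_t\|$ and $N(t)-N(s)\ge2$. So $\sigma_r(t)-\sigma_r(s)\ge1$, which gives the lower bound. □

**Theorem 3.2** *Assume (H1) and (H2), and let $m=2$ and $n\ge4$. For every $0<\alpha<n/(3n-2)$ there is an $\alpha$-Hölder retraction satisfying (4).*

*Proof* Take $\sigma$ from Lemma 3.2 with $q=1/\alpha$, and write $\sigma(\Lambda(x))=[a(x),b(x)]$. We first show that, for $x,x'$ in a nonempty bounded set $B\subset X$,
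$$\operatorname{dist}\big(\sigma(\Lambda(x)),\sigma(\Lambda(x'))\big)\le C_B\delta,\qquad\delta=\|x-x'\|.\tag{12}$$

Let $s$ and $s'$ minimize $\phi(x,\cdot)$ and $\phi(x',\cdot)$. By symmetry we may assume $s\le s'$. If $s'\in\Lambda(x)$, the distance is zero. Otherwise $s<s'$, so $V_{x'}(s')\le0$. Thus $V_x\le V_x(s')\le C\delta$ on $I=[s,s']$, and
$$\phi(x,t)\le\phi(x)+C\delta|I|,\qquad t\in I.$$
Since $s'\notin\Lambda(x)$, this also gives $\varepsilon\phi(x)\le C\delta|I|$. By (3), $D(I)^2\le C\delta|I|$. So $\kappa(I)\le C\delta$, and (12) follows from (10).

McShane's formula $g_B(x)=\inf_{x'\in B}\{b(x')+C_B\|x-x'\|\}$ defines a Lipschitz function. By (12), $a\le g_B\le b$ on $B$. A smooth locally finite partition of unity combines such functions into a function $g$ with $a\le g\le b$ on $X$ that is Lipschitz on bounded sets.

Choose $t\in\Lambda(x)$ with $\sigma(t)=g(x)$, and put $\pi(x)=x_t$. Then (4) holds, and (10) gives $\|\pi(x)-\pi(x')\|\le C|g(x)-g(x')|^\alpha$. □

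## 4 Optimality of the exponents

By a *model problem* we mean a VIMQVI with
$$m=2,\qquad h(x)=x,\qquad f_1=f_2=0,\qquad F_i(x)=x-a_i.$$
It satisfies (H1) with $L=l=\mu=1$. Condition (H2) concerns only the metric projections $P_{K(x)}$ and requires $k<\rho/(1+\rho)$. When it holds, $x_t$ is the unique solution of
$$x=P_{K(x)}a(t),\qquad a(t)=(1-t)a_1+ta_2.\tag{13}$$

### 4.1 Fixed constraint sets

We first build a solution arc with a sequence of narrow teeth. For $\nu\ge1$ let $T_\nu=4^{-\nu}$ and $I_\nu=[T_\nu,2T_\nu]$, and choose heights $0<r_\nu\le T_\nu/16$.

Let $v:[0,1]\to\mathbb R$ be the symmetric tent of height $r_\nu$ on each $I_\nu$, and zero elsewhere. Let $u$ be the Lipschitz function with $u(0)=0$, $u'=64r_\nu^2/T_\nu^2$ on $I_\nu$, and $u'=1/4$ elsewhere. Then $0<u'\le1/4$. Put
$$z(t)=\Big(4+2\int_0^t\tau u'(\tau)\,d\tau-u(t)^2-v(t)^2\Big)^{1/2},\qquad\chi=(u,v,z),\qquad Q=\operatorname{conv}\chi([0,1]).$$
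The curve $\chi$ is injective and Lipschitz, and $Q\subset\mathbb R^3$ is compact.

**Lemma 4.1** *The following statements hold.*

(i) *$P_Q(t,0,0)=\chi(t)$ for $t\in[0,1]$.*

(ii) *$\|\chi(2T_\nu)-\chi(T_\nu)\|\le128r_\nu^2/T_\nu$.*

(iii) *If no $I_\nu$ contains both $s$ and $t$, then $v(s)\le\|\chi(s)-\chi(t)\|$.*

*Proof* Fix $s,t$, and write $[u]=u(s)-u(t)$, and similarly for other functions. We have $z\ge\sqrt2$ and $|[z^2]|\le2|[u]|+2|[v]|$. Hence
$$\tfrac12\|[\chi]\|^2\le[u]^2+[v]^2.\tag{14}$$
This gives (ii).

By the choice of $z$, $\langle(\tau,0,0)-\chi(\tau),\chi'(\tau)\rangle=0$ almost everywhere. The derivative of $\frac12\|(t,0,0)-\chi(\tau)\|^2$ in $\tau$ is therefore $(\tau-t)u'(\tau)$. Integration gives
$$\langle(t,0,0)-\chi(t),[\chi]\rangle=\tfrac12\|[\chi]\|^2-\mathcal E,\qquad\mathcal E=\int_t^s(\tau-t)u'(\tau)\,d\tau.$$
Since $|\tau-t|\ge4|u(\tau)-u(t)|$, we have $\mathcal E\ge2[u]^2$.

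Complete teeth contribute nothing to $[v]$, and at most two partial teeth lie between $s$ and $t$. If $[v]\ne0$, one of them, of length $d$ inside $I_\nu$, satisfies $2r_\nu d/T_\nu\ge|[v]|/2$. Hence $\mathcal E\ge32r_\nu^2d^2/T_\nu^2\ge2[v]^2$. By (14), the inner product is nonpositive for all $s$, which proves (i).

Statement (iii) is clear if $v(s)=0$ or $v(t)=0$. Otherwise $s\in I_\nu$ and $t$ lies in another tooth. An interval of length at least $T_\nu/2$ on which $u'=1/4$ separates them. So $|[u]|\ge T_\nu/8\ge v(s)$. □

**Theorem 4.1** *There is a model problem in $\mathbb R^3$ with a constant compact constraint set that has no $\alpha$-Hölder retraction for any $\alpha>1/2$.*

*Proof* Take $r_\nu=2^{-\nu^2-6}$, $K\equiv Q$ and $a(t)=(t,0,0)$. Then $X=Q$, and $S$ is the arc $\chi([0,1])$. A continuous retraction maps the segment from $\chi(T_\nu)$ to $\chi(2T_\nu)$ onto a connected subset of this arc containing both endpoints. The image thus contains the tip of the tooth. If the retraction is $\alpha$-Hölder, then $r_\nu\le C(r_\nu^2/T_\nu)^\alpha$ for all $\nu$. This forces $\alpha\le1/2$. □

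### 4.2 Moving constraint sets

We now make each tooth oscillate in additional coordinates, at many scales. The set attached to a point of the arc reproduces a given oscillation only near that point. These neighbourhoods are long compared with the wavelength, which makes the sets vary slowly.

Fix $n\ge9$ and $1/(n-7)<\beta<1$, and let $E=\mathbb R^{n-5}$. Until the end of Lemma 4.3, the constants $c,C$ depend only on $n$ and $\beta$. For integers $J\ge0$ put
$$\omega_J(\tau)=\min\{\tau^\beta,\ 2^{(1-\beta)J}\tau\}.$$
Summing geometric series gives, for $M\ge1$,
$$\sum_{j=0}^J2^{-\beta j}\min\{1,2^j\tau/M\}\le C\omega_J(\tau/M)\le CM^{-\beta}\omega_J(\tau).\tag{15}$$

**Lemma 4.2** *For each $J$ there are smooth maps $\gamma_0,\dots,\gamma_J:\mathbb R\to E$ with $\|\gamma_j^{(i)}\|\le C2^{(i-\beta)j}$ for $i=0,1,2$, whose sum $W_J$ satisfies $\|W_J\|\le C$ and*
$$c\,\omega_J(|s-t|)\le\|W_J(s)-W_J(t)\|\le C\omega_J(|s-t|),\qquad\forall s,t\in[0,1].$$

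*Proof* Take $\Gamma:[0,1]\to\mathbb R^{n-7}$ from Lemma 2.4 and extend it by constants. Let $\Gamma_j$ be its mollification at scale $2^{-j}$, and put $\Gamma_{-1}=0$. The first $n-7$ coordinates of $\gamma_j$ are $\Gamma_j-\Gamma_{j-1}$.

Since $\|\Gamma_J-\Gamma\|\le C2^{-\beta J}$, there is $b\ge1$, independent of $J$, such that
$$\|\Gamma_J(s)-\Gamma_J(t)\|\ge c|s-t|^\beta\quad\text{for }s,t\in[0,1]\text{ with }|s-t|\ge b2^{-J}.$$
The last two coordinates of $\gamma_j(t)$ are zero for $j<J$. For $j=J$ they are $2^{-\beta J}(\cos(2^Jt/b),\sin(2^Jt/b))$, which gives the lower bound when $|s-t|\le b2^{-J}$. The derivative bounds are the usual mollifier estimates. The upper bounds follow from them and (15). □

Choose integers $J_\nu\ge(\nu^2+6)/(1-\beta)$ and a number $0<\eta<1$. Apply the construction of Section 4.1 with
$$r_\nu=\eta\,2^{-(1-\beta)J_\nu}.$$
Put $w(s)=\eta v(s)W_{J_\nu}(s)$ on $I_\nu$, and $w(s)=0$ elsewhere. The intended solution arc is
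$$x(s)=(\chi(s);\,0,w(s),0)\in\mathbb R^3\times(\mathbb R\times E\times\mathbb R)=\mathbb R^n.$$
For $s,s'\in I_\nu$ define
$$\delta(s,s')=|v(s)-v(s')|+\eta v(s)\,\omega_{J_\nu}(|s-s'|).$$
Lemma 4.2 gives
$$\|w(s)-w(s')\|\le C\delta(s,s'),\qquad\delta(s,s')\le C\|x(s)-x(s')\|.\tag{16}$$

**Lemma 4.3** *For each $k_0>0$ one can choose $\eta$, independently of $(J_\nu)$, with the following property. There are compact convex sets $D_s\subset\mathbb R\times E\times\mathbb R$, $s\in[0,1]$, with support functions $H_s$, such that*

(i) *$P_{D_s}(s,0,1)=(0,w(s),0)$;*

(ii) *$\operatorname{Lip}(H_s-H_0)\le k_0v(s)$;*

(iii) *$\operatorname{Lip}(H_s-H_{s'})\le k_0\|x(s)-x(s')\|$ if $s,s'$ lie in the same $I_\nu$.*

*Proof* *Step 1: localized oscillations.* Fix a smooth even $\Theta:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Let $M\ge1$. For $s\in I_\nu$ and $0\le j\le J_\nu$, put $A_j=r_\nu2^{-\beta j}$. The numbers $2^jA_j$ increase geometrically and are at most $\eta$. For $(p,q)\in\mathbb R\times E$, define
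$$g_{j,s}(p)=\eta v(s)\,\Theta\Big(\frac{2^j(p-s)}M\Big)\gamma_j(p),\qquad B_j(q)=\Theta\Big(\frac{\|q\|}{A_j}\Big)q,$$
$$\psi_s(p,q)=\sum_j\langle g_{j,s}(p),B_j(q)\rangle,\qquad b_s(p)=\frac{v(s)}{r_\nu}\sum_j(2^jA_j)^2\,\Theta\Big(\frac{2^{j}(p-s)}{2M}\Big).$$
For $s$ outside the teeth, put $\psi_s=0$ and $b_s=0$. In all cases,
$$\psi_s(s,0)=0,\qquad\partial_p\psi_s(s,0)=0,\qquad\nabla_q\psi_s(s,0)=w(s).\tag{17}$$

For $i=0,1,2$ we have $\|g_{j,s}^{(i)}\|\le C\eta\,(v(s)/r_\nu)2^{ij}A_j$. On the support of $g_{j,s}$, the $j$th cutoff in $b_s$ equals 1. Furthermore,
$$\|B_j\|\le2A_j,\qquad\|DB_j\|\le C,\qquad\|D^2B_j\|\le C/A_j.$$
The last derivative is supported in the annulus $A_j\le\|q\|\le2A_j$, and each $q$ lies in at most $1+1/\beta$ of these annuli. Consequently,
$$|\partial_p^2\psi_s|\le C\eta b_s,\quad\|\partial_p\nabla_q\psi_s\|\le C\eta\sqrt{b_s},\quad\|\nabla_q^2\psi_s\|+\|\nabla_q\psi_s\|\le C\eta,\quad b_s\le C.\tag{18}$$
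For the mixed derivative we used $v(s)\le r_\nu$ and the fact that a sum of distinct numbers $2^jA_j$ is at most $C$ times its largest term.

*Step 2: the convex sets.* Put $\hat\psi_s(p,q)=\psi_s(p,q+w(s))$. For small $\eta$, it is supported in $\{|p|\le3M,\ \|q\|\le1\}$. Define $\Psi_s(p,q,\zeta)=\zeta\hat\psi_s(p/\zeta,q/\zeta)$ for $\zeta>0$, and $\Psi_s=0$ otherwise. This function is continuous and vanishes near every nonzero point with $\zeta\le0$. Its gradient is homogeneous of degree zero, with
$$\nabla\Psi_s(p,q,1)=\big(\partial_p\hat\psi_s,\ \nabla_q\hat\psi_s,\ \hat\psi_s-p\,\partial_p\hat\psi_s-\langle q,\nabla_q\hat\psi_s\rangle\big).\tag{19}$$
Set
$$G_s(p,q,\zeta)=\sqrt\eta\,\|(q,\zeta)\|+\sqrt\eta\int_{\mathbb R}(p-\tau\zeta)_+b_s(\tau)\,d\tau+\Psi_s(p,q,\zeta).$$

The first two terms are convex. On $\{\zeta=1,\ \|q\|\le1\}$, the second derivative of their sum in a direction $(\dot p,\dot q)$ is at least
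$$2^{-3/2}\sqrt\eta\,\big(b_s(p)\dot p^2+\|\dot q\|^2\big).$$
By (18), that of $\hat\psi_s$ has absolute value at most $C\eta(b_s(p)\dot p^2+\|\dot q\|^2)$. Thus $G_s(\cdot,\cdot,1)$ is convex for small $\eta$. By homogeneity, $G_s$ is convex on $\{\zeta>0\}$.

It follows that $G_s$ is locally convex away from the origin, and so it is convex on every line that misses the origin. By continuity it is convex everywhere. Hence
$$H_s=G_s+\langle c_s,\cdot\rangle,\qquad c_s=(0,w(s),0)-\nabla G_s(s,-w(s),1),$$
is the support function of a compact convex set $D_s$.

By construction, $\nabla H_s(s,-w(s),1)=(0,w(s),0)$. So $(0,w(s),0)$ belongs to $D_s$, and $(s,-w(s),1)$ is an outer normal there. This proves (i). If $v(s)=0$, then $H_s=\sqrt\eta(\|(q,\zeta)\|-\zeta)=H_0$.

*Step 3: dependence on $s$.* Let $s,s'\in I_\nu$ and $\delta=\delta(s,s')$. Put
$$\delta_j=\eta2^{-\beta j}\big(|v(s)-v(s')|+v(s)\min\{1,2^j|s-s'|/M\}\big).$$
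By (15),
$$\sum_j\delta_j\le C(\eta+M^{-\beta})\delta.\tag{20}$$
The definition of $g_{j,s}$ gives $\|g_{j,s}-g_{j,s'}\|\le C\delta_j$ and $\|g'_{j,s}-g'_{j,s'}\|\le C2^j\delta_j$. Using $2^jA_j\le\eta$, we obtain
$$\|\nabla_q(\psi_s-\psi_{s'})\|\le C(\eta+M^{-\beta})\delta,\qquad|\psi_s-\psi_{s'}|+|\partial_p(\psi_s-\psi_{s'})|\le C\eta\delta.$$
By (16) and (18), replacing the shift $w(s)$ by $w(s')$ changes $\psi_{s'}$ and its gradient by at most $C\eta\delta$. Formula (19) and the bound on the supports now give
$$\operatorname{Lip}(\Psi_s-\Psi_{s'})\le C(M^{-\beta}+M\eta)\delta.\tag{21}$$

Next, $(2^jA_j)^2/r_\nu\le\eta2^{(1-\beta)j}$, and the $j$th cutoff in $b_s$ is supported in $|p-s|\le4M2^{-j}$. Hence
$$\int|b_s-b_{s'}|+\Big|\int_{s'}^sb_s\Big|\le CM\sum_j\delta_j\le CM\delta.\tag{22}$$
Both densities are supported in $[-5M,5M]$. The difference between the integral terms of $G_s$ and $G_{s'}$ therefore has Lipschitz constant at most $CM^2\sqrt\eta\,\delta$.

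Finally, (17) and (19) give
$$c_s=-\sqrt\eta\,\frac{(0,-w(s),1)}{\sqrt{1+\|w(s)\|^2}}-\sqrt\eta\int_{-\infty}^s(1,0,-\tau)\,b_s(\tau)\,d\tau-(0,0,\|w(s)\|^2).$$
By (16), (22) and $\|w\|\le C\eta$, we have $\|c_s-c_{s'}\|\le CM^2\sqrt\eta\,\delta$. Together with (21), these estimates show that
$$\operatorname{Lip}(H_s-H_{s'})\le C\big(M^{-\beta}+M^2\sqrt\eta\big)\,\delta(s,s').$$
Choose first $M$ large and then $\eta$ small. Statement (iii) follows from (16). If $s$ is an endpoint of $I_\nu$, then $H_s=H_0$ and $\delta(s,s')=v(s')$, which gives (ii). □

**Theorem 4.2** *Let $n\ge9$, $\alpha>(n-7)/(3n-23)$ and $0<k<\rho/(1+\rho)$. There is a model problem in $\mathbb R^n$ with compact constraint sets that satisfies (H1) and (H2) with this $k$ and has no $\alpha$-Hölder retraction.*

*Proof* Choose $\beta\in(1/(n-7),1)$ with $1/\alpha<3-2\beta$. Apply Lemma 4.3 with $k_0=k/(2C_n)$.

Let $Y\subset\mathbb R^n$ be the hyperplane on which the second coordinate vanishes. Assign $H_s$ to $x(s)$, and $H_0$ to each point of $Y$. The second coordinate of $x(s)$ is $v(s)$. So by Lemma 4.3(ii), (iii) and Lemma 4.1(iii), the assignment is well defined and $2k_0$-Lipschitz for the norm $\operatorname{Lip}$.

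Extend it to $\mathbb R^n$ by Lemma 2.3. Each value is a convex combination of support functions, so it is the support function of a compact convex set $D(x)$. Define
$$K(x)=Q\times D(x),\qquad a(t)=(t,0,0;\,t,0,1).$$
Lemma 2.2 gives (H2). By Lemmas 4.1(i) and 4.3(i), $x(t)$ solves (13). Hence $S$ is exactly the arc $x([0,1])$.

Let $\Sigma_\nu$ be the segment from $x(T_\nu)$ to $x(2T_\nu)$. It lies in $Y\cap(Q\times\{0\})$. Since $0\in D_0$, it lies in $X$. By Lemma 4.1(ii), its length is at most
$$128\,T_\nu^{-1}2^{-2(1-\beta)J_\nu}.\tag{23}$$

In the middle half of $I_\nu$, where $v\ge r_\nu/2$, choose $s_0<\dots<s_{N_\nu}$ with spacing $2^{-J_\nu}$ and $N_\nu\ge T_\nu2^{J_\nu}/4$. By (16),
$$\|x(s_i)-x(s_{i-1})\|\ge c\,\eta r_\nu2^{-\beta J_\nu}=c\,\eta^22^{-J_\nu}.\tag{24}$$

Suppose that $\pi$ is an $\alpha$-Hölder retraction. The segments $\Sigma_\nu$ lie in one bounded set, so one Hölder constant serves for all of them. Along $\Sigma_\nu$, the image under $\pi$ moves continuously on the arc from $x(T_\nu)$ to $x(2T_\nu)$. Its first visits to $x(s_0),\dots,x(s_{N_\nu})$ occur in this order. By (24), consecutive first visits are at least $c'2^{-J_\nu/\alpha}$ apart on the segment, where $c'>0$ is independent of $\nu$. Summing and using (23), we get
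$$2^{(3-2\beta-1/\alpha)J_\nu}\le C'T_\nu^{-2}=C'16^\nu,\qquad\forall\nu.$$
This is impossible, because $3-2\beta-1/\alpha>0$ and $J_\nu\ge\nu^2$. □

Theorems 3.1, 3.2, 4.1 and 4.2 together give the following result.

**Corollary 1** *Among problems satisfying (H1) and (H2), in all dimensions, the largest exponent for which a Hölder retraction always exists is 1/3. For constant $K$ it is 1/2. Let $\alpha_n$ be the supremum of the exponents valid for all such problems with two criteria in $\mathbb R^n$, with $K$ allowed to move. Then*
$$\frac n{3n-2}\le\alpha_n\le\frac{n-7}{3n-23}\quad(n\ge9),\qquad\text{so}\qquad\alpha_n=\frac13+\frac2{9n}+O(n^{-2}).$$
*All these statements remain true if the retraction is required to satisfy (4).*

The construction also shows that an approximate common solution behaves differently from an exact one. Under (H1) and (H2), the equality $x_0=x_1$ forces $S$ to be a point, by convexity of $\phi(x_0,\cdot)$ and (3). For a model problem with constant $K$,
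$$\|x_t-x_s\|^2\le(t-s)\langle a_2-a_1,x_t-x_s\rangle.$$
By the Cauchy–Schwarz inequality, its solution curve has length at most $(\|a_2-a_1\|\,\|x_1-x_0\|)^{1/2}$. No such estimate holds for moving sets.

**Corollary 2** *For each $0<k<\rho/(1+\rho)$ there is $c_k>0$ with the following property. For every $d>0$, some model problem in $\mathbb R^9$ satisfies (H2) with this $k$, has $\|a_2-a_1\|\le1$ and $\|x_1-x_0\|\le d$, and has a solution arc of length at least $c_k$.*

*Proof* Use the mapping $K$ built above with $n=9$ and $\beta=3/4$. Replace $a_1,a_2$ by $a(1/4),a(1/2)$. The solution set becomes $x(I_1)$. By (23), the distance between its endpoints tends to zero as $J_1\to\infty$. By (24), its length is at least $c\eta^2$, and $\eta$ does not depend on $J_1$. □

## 5 Concluding remarks

Under (H1) and (H2), the common solution assumption can be removed from the regularized gap bound of [9] with an arbitrarily small loss in the constant. The cost lies in the stability of the comparison solution. Its optimal dimension-free Hölder exponent is 1/2 for fixed constraint sets and 1/3 for moving ones. Neither a different gap function nor a smaller positive projection constant improves the exponent 1/3.

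Two questions remain open. Corollary 1 determines $\alpha_n$ only up to $O(n^{-2})$. We also do not know whether an exponent above 1/3 is always available in a fixed dimension when there are three or more criteria.
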